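\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\en}[1]{\mathit{en}(#1)}
\newcommand{\perf}[1]{\mathit{pf}(#1)}
\newcommand{\intd}[1]{\mathit{in}(#1)}
\newcommand{\Start}{\mathit{Start}}
\newcommand{\Finish}{\mathit{Finish}}
\newcommand{\pot}{\mathit{pot}}
\newcommand{\Plan}{\mathcal{P}}

\title{How Much Responsibility Can a Team Plan Guarantee?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent who defaults on a team plan can become less responsible for the
failure if others default as well. We determine how far the design of the plan
can limit this effect. We use the causal models and the degree of responsibility
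of Alechina, Halpern and Logan, with causes allowed to mention any endogenous
variable. Suppose that each of $n$ agents has a task without which the plan
fails, and that at most $f$ of them default on it. We show that the best degree
of responsibility that a postcondition minimal plan can guarantee for every
defaulting agent is
\[
1\big/\,\Theta\big(\min\{f,\ \log f+\log\log n\}\big).
\]
An explicit plan with $n$ tasks attains this bound, and adding trusted tasks, on
which nobody defaults, cannot beat it. For plans with trusted tasks and $r$
redundant causal links, and for $2\le k<f/4$, we determine up to a constant
factor how large $k+\log(r+1)$ must be for a guarantee of $1/k$ to be possible.
The impossibility results follow from a new anti-isolation theorem for directed
graphs.
\end{abstract}

\noindent\textbf{Keywords:} Responsibility; blame; team plans; lower bounds;
graph separators

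\section{Introduction}

A team that sanctions its members according to their responsibility for a
failure has to reckon with collusion. Suppose that a hospital wing can open only
if each of its many contractors does its job. A contractor who alone fails to do
so is fully responsible for the delay. If fifty contractors fail, each can point
to the other forty-nine. Can the work be organised so that each of the fifty
still bears substantial responsibility, whichever fifty they are? How much can be
guaranteed, and does it matter how many contractors there are in total?

Alechina, Halpern and Logan \cite{AHL} provide a setting in which these questions
have precise answers. They turn a team plan into a causal model whose variables
record whether each task is intended, enabled, and performed. They then apply
Halpern's definition of causality \cite{Hal} and Chockler and Halpern's degrees
of responsibility and blame \cite{CH}. They single out the \emph{postcondition
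minimal} plans, which have no alternative ways of enabling a task. When $f$
agents each default on one indispensable task, their $f$ intentions together form
a cause of the failure, so each has degree of responsibility at least $1/f$.

If causes could mention only intentions, the value would always be exactly
$1/f$. Indeed, the proof of Theorem~5.3 of \cite{AHL} treats a failure of a
postcondition minimal plan as having a unique cause. However, the definitions in
\cite{AHL} also admit causes such as ``the electrician was unwilling and the roof
was not signed off'', where one conjunct accounts for many other defaults. We
follow those definitions as stated. Responsibility then depends on how the plan
is organised, and we can ask how far the value $1/f$ can be improved.

Naumov and Tao \cite{NT} study when a decision mechanism can avoid shared
responsibility altogether, for a notion of responsibility that has no degrees.
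Technically, the closest work concerns cuts in directed graphs. Marx's
\emph{anti-isolation lemma} (see \cite{PW}) says that if each of $n$ terminals
can be made the only terminal reachable from a root by deleting $k$ edges, then
$n\le 2^{O(k)}$. Hoppenworth, Saranurak and Wang \cite{HSW} obtain the sharp
bound $2^k$; see also the work of Baswana, Choudhary and Roditty \cite{BCR} on
fault-tolerant reachability. Anand et al.\ \cite{ALLS} bound the number of sets
of terminals that can remain reachable after $k$ deletions. In our setting, the
anti-isolation lemma limits the guarantee to $O(1/\log f)$. It says nothing about
the size of the team, because only the $f$ defaulting agents have to be separated
from one another.

We show that the size of the team does matter. With $n$ agents who may default,
each on one indispensable task, the best guarantee for postcondition minimal
plans is $1/\Theta(\min\{f,\log f+\log\log n\})$ (Theorem~\ref{thm:main}). Thus
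$1/f$ can be improved to $1/O(\log f)$ even in teams of size $2^f$. Once the team
is doubly exponential in $f$, it can be improved by at most a constant factor.
The main step is an anti-isolation theorem for small sets of terminals. If any
one of any $10k+1$ terminals can be made the only reachable one \emph{among
them} by deleting fewer than $k$ vertices, then there are at most $2^{2^{O(k)}}$
terminals (Theorem~\ref{thm:graph}).

We also consider plans that have $r$ redundant causal links and may contain
trusted tasks, on which nobody defaults. For $2\le k<f/4$, a guarantee of $1/k$
becomes possible when $k+\log(r+1)$ reaches
\[
\Theta\big(\min\{\log f+\log\log n,\ f+\log\log\log n\}\big)
\]
(Theorem~\ref{thm:tradeoff}). For fixed $f$ there is a threshold near $k=f/2$:
the redundancy needed is $\Theta(\log\log n)$ if $2\le k<f/2$, and zero if
$k\ge\lceil f/2\rceil+2$. With neither redundancy nor trusted tasks, the value
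$1/f$ cannot be improved at all in sufficiently large teams
(Theorem~\ref{thm:fixed}). Finally, when the $f$ defaulting agents are chosen
uniformly at random, the best degree of blame that a postcondition minimal plan
can guarantee is $\Theta(f/(n\log f))$ (Theorem~\ref{thm:blame}). So the
$\log\log n$ term comes from the agents' freedom to choose their accomplices.

Sections~\ref{sec:causes} and~\ref{sec:plans} give the definitions.
Section~\ref{sec:cuts} turns small causes into small cuts, and
Section~\ref{sec:isolation} proves the anti-isolation theorem. The constructions
and the results on plans are in Section~\ref{sec:limits}, and
Section~\ref{sec:conclusions} lists what remains open. Logarithms are to base~2.

\section{Causes, Responsibility, and Blame}\label{sec:causes}

We need the definitions of \cite{Hal,CH} only for \emph{monotone} causal models.
Such a model has finitely many binary variables. A \emph{context} $\vec u$ fixes
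the exogenous ones. Each endogenous variable is given by a negation-free formula
in other variables, and these dependencies are acyclic. We write
$(M,\vec u)\models[\vec X\gets\vec x]\varphi$ if $\varphi$ holds once the
equations for $\vec X$ have been replaced by the constants $\vec x$.

\begin{definition}
A conjunction $\vec X=\vec x$ over endogenous variables is a \emph{cause} of
$\varphi$ in $(M,\vec u)$ if:
\begin{description}
\item[\rm AC1.] Both $\vec X=\vec x$ and $\varphi$ hold in $(M,\vec u)$.
\item[\rm AC2$^m$.] For some values $\vec x'$ and some endogenous variables
$\vec W$ with actual values $\vec w$, we have
$(M,\vec u)\models[\vec X\gets\vec x',\vec W\gets\vec w]\neg\varphi$.
\item[\rm AC3.] No proper subconjunction satisfies AC1 and AC2$^m$.
\end{description}
The \emph{degree of responsibility} of $X=x$ for $\varphi$ is the largest value
of $1/(|\vec X|+|\vec W|)$ over causes that have $X=x$ as a conjunct and sets
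$\vec W$ as in AC2$^m$. It is $0$ if there is no such cause. Given a distribution
on contexts, the \emph{degree of blame} is the expected degree of responsibility.
\end{definition}

Let $O$ be an endogenous variable with actual value $0$. Call a set $C$ of
endogenous variables a \emph{repair} if $(M,\vec u)\models[C\gets\vec 1](O=1)$.
Part (a) of the next lemma is essentially contained in the proof of Theorem~5.2
of \cite{AHL}.

\begin{lemma}\label{lem:repair}
Let $M$ be monotone.
\begin{enumerate}
\item[(a)] The causes of $O=0$ are exactly the conjunctions $C=\vec 0$ where $C$
is an inclusion-minimal repair, and $\vec W$ can always be taken to be empty.
\item[(b)] If $Z\cup\{x\}$ is a repair and $Z$ is not, then $x=0$ has degree of
responsibility at least $1/(|Z|+1)$ for $O=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Setting variables to $1$ never lowers the value of a variable. So supersets of
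repairs are repairs, and a minimal repair $C$ contains only variables with actual
value $0$. Hence $C=\vec 0$ satisfies AC1 and AC2$^m$ with $\vec W$ empty.

Conversely, suppose that $\vec X=\vec x$ satisfies AC1 and AC2$^m$. By induction
along the dependencies, every variable is at least as large under
$[\vec X\gets\vec 1]$ as under $[\vec X\gets\vec x',\vec W\gets\vec w]$. (For a
variable in $\vec W$, this holds because the first intervention cannot take it
below its actual value.) So $\vec X$ is a repair, and contains a minimal one.
Part (a) now follows from AC3.

For part (b), any minimal repair inside $Z\cup\{x\}$ must contain $x$.
\end{proof}

\section{Team Plans and Their Guarantees}\label{sec:plans}

We recall the model of \cite{AHL}. A \emph{team plan} $\Plan$ has a finite set of
tasks, partially ordered by $\prec$, with least element $\Start$ and greatest
element $\Finish$. Every other task is assigned to an agent; we do not include
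$\Start$ and $\Finish$ when counting tasks. Each task has sets of literals as its
preconditions and postconditions. A task $s$ \emph{establishes} a precondition
$\ell$ of $t$ if $\ell$ is a postcondition of $s$, $s\prec t$, and each task that
makes $\ell$ false is ordered before $s$ or after $t$. Every precondition must
be established by some task. An \emph{establishing set} for $t$ is a minimal set
of tasks that between them establish all its preconditions. The plan is
\emph{postcondition minimal} if each task has just one establishing set.

The causal model $M_\Plan$ has variables $\intd t$ (the agent assigned to $t$
intends to perform it), $\en t$ ($t$ is enabled), and $\perf t$ ($t$ is
performed). The context determines the intentions. The model also has variables
saying that no task undoes a precondition at the wrong time. These have value $1$
in all the contexts that we consider, so by Lemma~\ref{lem:repair} they occur in
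no cause of failure, and we drop them. Then $\en t$ holds iff all the tasks in
some establishing set for $t$ are performed.

It is convenient to write this in conjunctive normal form. For each precondition
of $t$, take the set of tasks that establish it, and call the inclusion-minimal
sets among these the \emph{supplier sets} of $t$. The establishing sets are the
minimal sets that meet every supplier set. The equations are therefore
\begin{equation}\label{eq:model}
\perf t=\en t\wedge\intd t,\qquad
\en t=\bigwedge_{E\text{ a supplier set of }t}\ \ \bigvee_{s\in E}\perf s,
\end{equation}
with $\perf\Start=1$ and $\perf\Finish=\en\Finish$. An empty conjunction is $1$.

The \emph{redundancy} of $\Plan$ is the sum of $|E|-1$ over all $t$ (including
$\Finish$) and all supplier sets $E$ of $t$. If $E$ is a supplier set and
$s\in E$, then $s$ together with the tasks outside $E$ meets every supplier set,
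so some establishing set meets $E$ exactly in $s$. It follows that the plans of
redundancy $0$ are exactly the postcondition minimal plans.

For a set $F$ of tasks, let $\vec u_F$ be the context in which $\intd t=0$
exactly for $t\in F$. We call the members of $F$ \emph{faults}. We have
$\perf\Finish=1$ in $\vec u_\emptyset$. A task $t$ is \emph{critical} if
$\perf\Finish=0$ in $\vec u_{\{t\}}$.

\begin{definition}
A plan \emph{with $n$ fallible tasks} is a plan together with a set $T_0$ of $n$
critical tasks that are assigned to distinct agents. Its other tasks are
\emph{trusted}. For a positive integer $k$, the plan \emph{guarantees $1/k$
against $f$ faults} if, whenever $t\in F\subseteq T_0$ and $|F|\le f$, the degree
of responsibility of $\intd t=0$ for $\perf\Finish=0$ in $(M_\Plan,\vec u_F)$ is
at least $1/k$.
\end{definition}

The degree of responsibility of an \emph{agent} in \cite[Definition~4.1]{AHL}
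counts all the intentions of that agent that occur in a cause. In our contexts an
agent has at most one intention with value $0$, so that degree equals the one
used here. We use the two interchangeably, and we often identify a fallible task
$t$ with the variable $\intd t$. Since fallible tasks are critical, a nonempty
$F\subseteq T_0$ is itself a minimal repair in $\vec u_F$. So every plan
guarantees $1/f$ against $f$ faults.

In our constructions we just say which tasks each task \emph{requires}. This
means that each task $s$ has its own agent and its own atom $p_s$ as a
postcondition, that $p_s$ is a precondition of the tasks that require $s$, and
that $\prec$ is generated by the requirements. No negative literals are used.
Such plans are postcondition minimal.

For example, let $\Finish$ require $t_1$ and $t_4$, let $t_4$ require $t_2$ and
$t_3$, and let $F=\{t_1,t_2,t_3\}$. Then $\{\intd{t_1},\perf{t_4}\}$ is a minimal
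repair. The agent of $t_1$ has degree of responsibility $1/2$, although there are
three faults.

\section{Translating Causes to Cuts}\label{sec:cuts}

A \emph{network} is a finite directed graph $G$ with disjoint nonempty sets of
\emph{roots} and \emph{terminals}, where terminals have no outgoing edges. For a
set $X$ of vertices, let $\partial_GX$ be the set of vertices outside $X$ that
receive an edge from $X$.

\begin{definition}
Let $F$ be a set of terminals and let $x\in F$. A \emph{$k$-isolator} for $(x,F)$
is a set $R$ of vertices such that $R\cap F=\emptyset$, $|\partial_GR|\le k$, and
some path from a root to $x$ has all its vertices other than $x$ in $R$.
\end{definition}

Note that $x\in\partial_GR$. Deleting the other vertices of $\partial_GR$ leaves
$x$ as the only member of $F$ that is reachable from that root.

A plan $\Plan$ with fallible tasks determines a network $G_\Plan$ on the
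endogenous variables of \eqref{eq:model}. There are edges from $\perf t$ to
$\en t$ and to $\intd t$, and from $\en t$ to $\perf s$ whenever $\{s\}$ is a
supplier set of $t$. Thus edges point from a variable to its necessary
conditions. The terminals are the variables $\intd t$ for $t\in T_0$. The roots
are $\perf\Finish$ and the variables $\perf s$ such that $s$ lies in a supplier
set of size at least two. A plan of redundancy $r$ has at most $2r+1$ roots.

\begin{lemma}\label{lem:translate}
Let $x\in F\subseteq T_0$. If $x=0$ has degree of responsibility at least $1/k$
for $\perf\Finish=0$ in $(M_\Plan,\vec u_F)$, then $(x,F)$ has a $k$-isolator in
$G_\Plan$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:repair}, $x$ lies in a minimal repair $C$ with $|C|\le k$. Call
a variable \emph{switched} if it is $0$ under $[C\setminus\{x\}\gets\vec 1]$ and
$1$ under $[C\gets\vec 1]$. Then $\perf\Finish$ is switched, and no variable of
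$C\setminus\{x\}$ is. Every switched variable other than $x$ has a switched
variable in its equation. So there is a sequence of switched variables from
$\perf\Finish$ to $x$, each occurring in the equation of the one before. A step
of this sequence that is not an edge of $G_\Plan$ ends at a root. Hence, if
$\rho$ is the last root in the sequence, the part from $\rho$ to $x$ is a path in
$G_\Plan$. This path meets $C$ only in $x$.

Let $R$ be the set of vertices reachable from $\rho$ in $G_\Plan-C$. It contains
all of the path except $x$, and $\partial_{G_\Plan}R\subseteq C$. Under
$[C\gets\vec 1]$, the variable $\rho$ has value $1$, and if a variable outside
$C$ has value $1$ then so do its out-neighbours. So every variable in $R$ has
value $1$. The variables in $F\setminus C$ have value $0$, so $R\cap F=\emptyset$.
\end{proof}

\section{Anti-Isolation for Small Sets of Terminals}\label{sec:isolation}

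Part (a) of the following theorem is a version of the known anti-isolation lemma,
included because it takes only a few lines to derive. Parts (b)--(d) are the new
statements.

\begin{theorem}\label{thm:graph}
Let $G$ be a network with $q$ roots and $n$ terminals, and let $k$ be a positive
integer.
\begin{enumerate}
\item[(a)] If $(x,F)$ has a $k$-isolator for every $x\in F$, then $|F|<q4^k$.
\item[(b)] Let $h=10k+3\lceil\log q\rceil$. If $\log n\ge q2^h+h$, then some pair
$(x,F)$ with $|F|=h+1$ has no $k$-isolator.
\item[(c)] If $\log\log n\ge q4^k+2k$, then some pair $(x,F)$ with $|F|=4k+1$ has
no $k$-isolator.
\item[(d)] If $\log\log n\ge k(qk^k+1)$, then some pair $(x,F)$ with $|F|=2k+1$
has no $k$-isolator.
\end{enumerate}
\end{theorem}

We choose $F$ gradually from a shrinking pool of terminals, while keeping a list
of partial descriptions of a possible isolator. We refine a description by the
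branching and uncrossing steps used to count important separators
\cite{Marx,CLL}. In that argument the terminals to be cut off are known in
advance. Here they are not, and each new terminal has to make progress against
many descriptions at once. This is possible because each description ranks the
pool, and any terminal ranked no higher than all the remaining ones makes
progress against it.

Fix $G$ and $k$. A \emph{state over} a set $A$ of terminals is a triple
$\sigma=(D,S,Y)$ of vertex sets, where $S$ is nonempty, $Y$ consists of
terminals, and $D,S,Y,A$ are pairwise disjoint. Intuitively, $D$ is known to be
on the boundary of the isolator, $S$ inside it, and $Y$ outside it. Let $H=G-D$.
A \emph{region} of $\sigma$ is a set $X$ with
$S\subseteq X\subseteq V(H)\setminus Y$. Define
\[
\lambda(\sigma)=\min\{|\partial_HX|:X\text{ is a region}\},\qquad
\pot(\sigma)=\lambda(\sigma)+2|D|.
\]
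We call $\pot(\sigma)$ the \emph{potential} of $\sigma$, and call a region
\emph{tight} if it attains the minimum. The function $X\mapsto|\partial_HX|$ is
submodular, so tight regions are closed under union and intersection.

Write $\lambda=\lambda(\sigma)$. By Menger's theorem, $H$ has $\lambda$ paths
$Q_1,\dots,Q_\lambda$ from $S$ to $Y$ that are disjoint outside $S$ and have only
their first vertices in $S$. We fix such paths for each state. They avoid $A$,
since terminals have no outgoing edges. The boundary of any region meets every
$Q_j$. The boundary of a tight region $X$ therefore consists of exactly one
vertex from each $Q_j$, and $X\cap Q_j$ is the initial segment of $Q_j$ before
that vertex.

For $x\in F\subseteq A$, say that $\sigma$ \emph{fits} $(x,F)$ if it has a region
$R$ such that $R\cap F=\emptyset$, $|\partial_HR|+|D|\le k$, and some path from
$S$ to $x$ has all its vertices other than $x$ in $R$. In that case $\partial_HR$
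contains $x$ as well as a vertex of each $Q_j$. So a state that fits some pair
satisfies
\begin{equation}\label{eq:fit}
\lambda(\sigma)+|D|<k\qquad\text{and}\qquad\pot(\sigma)<2k.
\end{equation}
The $q$ \emph{initial states} are $(\emptyset,\{\rho\},\emptyset)$, where $\rho$
is a root. They have potential $0$. If $(x,F)$ has a $k$-isolator, then an
initial state fits $(x,F)$.

We now define the rankings. For $a\in A$, let $X_a$ be the largest tight region
that omits $a$, if there is one. For $1\le j\le\lambda$, let
$\pi_j(a)=|X_a\cap Q_j|\ge1$ if $X_a$ exists, and $\pi_j(a)=0$ otherwise. If
$\lambda=0$, we use a single ranking $\pi_1$, which is $1$ if $X_a$ exists and
$0$ otherwise. Say that $y\in A$ \emph{precedes} a set $A'\subseteq A$ in $\pi_j$
if $\pi_j(y)\le\pi_j(a)$ for all $a\in A'$.

Let $N$ and $A'$ be disjoint nonempty subsets of $A$; these will be the newly
chosen terminals and the new pool. A list of states over $A'$ \emph{replaces}
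$\sigma$ if, whenever $x\in F\subseteq A'$ and $\sigma$ fits $(x,F\cup N)$, some
state in the list fits $(x,F)$. Clearly $\sigma$, viewed as a state over $A'$,
replaces itself.

\begin{lemma}\label{lem:branch}
Let $\sigma$, $N$, and $A'$ be as above.
\begin{enumerate}
\item[(a)] If some $y\in N$ precedes $A'$ in $\pi_1$, then $\sigma$ can be
replaced by at most two states, each with a larger potential.
\item[(b)] If, for each ranking $\pi_j$, some $y\in N$ precedes $A'$ in $\pi_j$,
then $\sigma$ can be replaced by at most $\max\{1,\lambda(\sigma)\}$ states, each
with a larger value of $\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
We start with the steps common to both parts. If some $y\in N$ lies in every
tight region, then $(D,S,Y\cup N)$ has a larger value of $\lambda$ and replaces
$\sigma$, so we are done. Otherwise all rankings are positive on $N$, and by
hypothesis $X_a$ exists for every $a\in A'$. Then $X=\bigcap_{a\in A'}X_a$ is a
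tight region disjoint from $A'$. If $\lambda=0$, no vertex of $A'$ is reachable
from $S$ in $H$, so the empty list replaces $\sigma$.

Suppose that $\lambda\ge1$, and let $v_j$ be the vertex of $\partial_HX$ on
$Q_j$. Whenever $v_j\notin Y$, define
\[
\sigma_j=(D,\ S\cup\{v_j\},\ Y\cup N).
\]
If $y\in N$ precedes $A'$ in $\pi_j$, then
\[
|X_y\cap Q_j|\le\min_{a\in A'}\pi_j(a)=|X\cap Q_j|,
\]
so $v_j\notin X_y$. No tight region of $\sigma$ can then contain $v_j$ and omit
$y$, and so $\lambda(\sigma_j)>\lambda$. Now let $x\in F\subseteq A'$, and let
$R$ be a region showing that $\sigma$ fits $(x,F\cup N)$. If $v_j\in R$, then
$v_j\notin Y$, and $R$ shows that $\sigma_j$ fits $(x,F)$.

For part (b), take all the states $\sigma_j$. The path from $S$ to $x$ through
$R$ must leave $X$, so it contains some $v_j$. Since $v_j\notin A$, we have
$v_j\ne x$, and thus $v_j\in R$.

For part (a), take $\sigma_1$ (if it is defined) and
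\[
\sigma'=(D\cup\{v_1\},\ S,\ Y\setminus\{v_1\}).
\]
The paths $Q_2,\dots,Q_\lambda$ show that $\lambda(\sigma')\ge\lambda-1$, so
$\pot(\sigma')>\pot(\sigma)$. It remains to treat the case $v_1\notin R$. Let
$R'=R\cup X$. Since $R\cap X$ is a region of $\sigma$ and $X$ is tight,
\[
|\partial_HR'|\le|\partial_HR|+|\partial_HX|-|\partial_H(R\cap X)|
\le|\partial_HR|.
\]
Moreover $v_1\in\partial_HR'$, so $R'$ is a region of $\sigma'$ and
$|\partial_{H-v_1}R'|+|D|+1\le k$. Finally, $R'$ is disjoint from $F$, because
$F\subseteq A'$, and it still contains the path to $x$ apart from $x$ itself. So
$\sigma'$ fits $(x,F)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
For part (a), start with the initial states over the pool $F$. Given a state over
a pool $A$, mark a terminal $y\in A$ that minimises $\pi_1$. If $A\ne\{y\}$,
apply Lemma~\ref{lem:branch}(a) with $N=\{y\}$ and $A'=A\setminus\{y\}$. Do this
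recursively for $2k$ levels, each state keeping its own pool. At most $q(4^k-1)$
terminals are marked. Suppose that $x\in F$ is never marked. By induction, each
level contains a state that fits $(x,A)$, where $A$ is its pool. After $2k$
levels this state has potential at least $2k$, contradicting \eqref{eq:fit}. So
all of $F$ is marked.

For part (b), we use a standard halving argument for linear orders (cf.\
\cite{GMT}). Given $d$ real functions on a set of size $2^e$, where $e\ge d+1$,
there are disjoint subsets $A^0,A^1$ of size $2^{e-d-1}$ that are
\emph{separated} by each function: all its values on one of the subsets are at
most all its values on the other. To see this, split the set into two halves and
treat the functions in turn. Sort both current subsets by the function, and
compare the largest values in their lower halves. Keep the lower half of the
subset for which this value is smaller (breaking a tie arbitrarily), and the
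upper half of the other.

Start with the initial states and a pool $A_0$ of $2^{q2^h+h}$ terminals. At the
start of round $i=0,\dots,h-1$ we have a list of at most $q2^i$ states over
$A_i$. Find subsets $A^0,A^1\subseteq A_i$ separated by the ranking $\pi_1$ of
every state in the list. Choose a uniformly random bit $b$, let $A_{i+1}=A^b$,
and pick any $y_i\in A^{1-b}$. Apply Lemma~\ref{lem:branch}(a), with $N=\{y_i\}$
and $A'=A_{i+1}$, to each state for which $y_i$ precedes $A_{i+1}$ in $\pi_1$.
Keep the other states unchanged. The list at most doubles in length. The pool is
large enough for all $h$ rounds, because $\sum_{i<h}(q2^i+1)\le q2^h+h$.

Give each state $\sigma$ the weight $4^{-\pot(\sigma)}$. In each round, the lemma
is applied to a given state for at least one of the two values of $b$. When it is
applied, the states that result have at most half the weight of that state in
total. So, whatever happened in earlier rounds, the expected total weight after a
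round is at most $3/4$ of the total weight before it. Since $\log(4/3)>0.41$,
some choice of the $h$ bits gives a final total weight of at most
\[
q(3/4)^h<4^{-2k}.
\]
For this choice, every state in the final list has potential greater than $2k$.

Take any $x\in A_h$, and let $F=\{x,y_0,\dots,y_{h-1}\}$. Suppose that $(x,F)$
has a $k$-isolator. By induction on $i$, some state in the list over $A_i$ fits
$(x,\{x,y_i,\dots,y_{h-1}\})$. For $i=h$, this contradicts \eqref{eq:fit}.

For part (c), we use the Erd\H{o}s--Szekeres theorem \cite{ES}: a sequence of
$m^2$ numbers has a weakly monotone subsequence of length $m$. (Spencer
\cite{Spencer} iterates it in the same way for families of linear orders.) List
the pool in a fixed order. If it has size $2^{2^e}$ and we are given $d\le e-1$
rankings, then it has a subsequence of size $2^{2^{e-d}}$ on which all of them
are monotone. Let $N$ consist of the first and last elements of this subsequence,
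and let $A'$ consist of $2^{2^{e-d-1}}$ of its other elements. In each of the $d$
rankings, one of the two members of $N$ precedes $A'$. Such a round lowers $e$ by
$d+1$.

Start with the initial states and $e=q4^k+2k$. Run $2k$ rounds, using the ranking
$\pi_1$ of each state and applying Lemma~\ref{lem:branch}(a) to every state. In
round $i$ we have $d\le q2^i$, so the pool is large enough. All the final states
have potential at least $2k$. Let $F$ consist of the $4k$ chosen terminals and a
terminal $x$ from the final pool. As in part (b), $(x,F)$ has no $k$-isolator.

For part (d), run $k$ rounds of the same kind, but use all the rankings of each
state and apply Lemma~\ref{lem:branch}(b). Discard every state with
$\lambda\ge k$, since by \eqref{eq:fit} it fits no pair. Each remaining state has
at most $k$ rankings and is replaced by at most $k$ states. So $d\le qk^k$ in
every round, and it suffices to start with $e=k(qk^k+1)$. After $k$ rounds no
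state is left. The $2k$ chosen terminals and any $x$ in the final pool give the
required pair.
\end{proof}

\section{The Limits of Responsibility in Team Plans}\label{sec:limits}

Throughout this section, $n\ge16$ and $2\le f\le n$. Our first construction uses
a superimposed code \cite{KS}. The following one is a simple form of the Chinese
remainder sieve from group testing \cite{EGH}.

\begin{lemma}\label{lem:code}
There are $m\le(f\log n)^2$ sets $I_1,\dots,I_m\subseteq\{1,\dots,n\}$ such that,
whenever $i\in F\subseteq\{1,\dots,n\}$ and $|F|\le f$, we have $I_j\cap F=\{i\}$
for some $j$.
\end{lemma}

\begin{proof}
Let $p=\lfloor f\log n\rfloor\ge8$, and take all residue classes modulo each of
$1,\dots,p$. Nair \cite{Nair} showed that $\mathrm{lcm}(1,\dots,p)\ge2^p$ for
$p\ge7$. The product of $|i-i'|$ over $i'\in F\setminus\{i\}$ is at most
$n^{f-1}<2^p$. So one of the moduli does not divide this product, and hence
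divides none of the differences. Take the class of $i$ for that modulus.
\end{proof}

\begin{theorem}\label{thm:main}\mbox{}
\begin{enumerate}
\item[(a)] If a postcondition minimal plan with $n$ fallible tasks and any number
of trusted tasks guarantees $1/k$ against $f$ faults, then
\[
k\ge\tfrac1{13}\min\{f,\ \log f+\log\log n\}.
\]
\item[(b)] There is a postcondition minimal plan with $n$ fallible tasks and no
trusted tasks that guarantees $1/k$ against $f$ faults for some
\[
k\le\min\{f,\ 6(\log f+\log\log n)+8\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For part (a), we give the calculation for a plan of any redundancy, since we need
it again below. Suppose that $G_\Plan$ has $q$ roots, and let
$s=k+\lceil\log q\rceil$. By Lemma~\ref{lem:translate}, every pair $(x,F)$ with
$|F|\le f$ has a $k$-isolator. Theorem~\ref{thm:graph}(a), applied to any $f$
terminals, gives
\begin{equation}\label{eq:one}
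\log f<2s.
\end{equation}
With $h$ as in Theorem~\ref{thm:graph}(b), either $f\le h$ or
$\log n<q2^h+h\le2^{10s+1}$. Thus
\begin{equation}\label{eq:two}
f\le10s\qquad\text{or}\qquad\log\log n<10s+1.
\end{equation}
It follows that $\min\{f,\log f+\log\log n\}\le12s+1\le13s$. For a postcondition
minimal plan, $q=1$ and $s=k$.

For part (b), every plan guarantees $1/f$, so only the second bound needs proof.
A \emph{heap} of size $m$ consists of tasks $g_1,\dots,g_m$, where $\Finish$
requires $g_1$, and $g_j$ requires those of $g_{2j}$ and $g_{2j+1}$ that exist.
Take $I_1,\dots,I_m$ from Lemma~\ref{lem:code}. If $n\le2m$, the plan is a heap
of size $n$. Otherwise it consists of
\begin{itemize}
\item \emph{work tasks} $w_1,\dots,w_{n-2m}$, which have no preconditions;
\item \emph{checks} $c_1,\dots,c_m$, where $c_j$ requires the work tasks $w_i$
with $i\in I_j$; and
\item a heap of size $m$, in which $g_j$ also requires $c_j$.
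\end{itemize}
In both cases there are $n$ tasks, all of them critical. The heap has size at
most $2(f\log n)^2$, so it has at most $L=2\log(f\log n)+2$ levels.

Let $t\in F$, where $|F|\le f$. We choose a \emph{route} from $\intd t$ to
$\perf\Finish$, that is, a sequence of variables each of which is a conjunct in
the equation of the next. If $t=g_j$, the route goes up the heap from $g_j$. If
$t=c_j$, it goes to $g_j$ and then up the heap. If $t=w_i$, choose $j$ so that
$w_i$ is the only faulty work task required by $c_j$; the route goes through
$c_j$ and $g_j$ and then up the heap.

Let $Z$ be the set of variables that have actual value $0$, are not on the route,
and are conjuncts in the equation of an $\mathit{en}$ or $\mathit{pf}$ variable
on the route. Under $[Z\gets\vec1]$, the value $\intd t=0$ still propagates along
the route, so $Z$ is not a repair. If we also set $\intd t$ to $1$, then every
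variable on the route becomes $1$. Each heap task on the route contributes at
most three variables to $Z$, and the check contributes at most one. Indeed, if
$t=c_j$, that variable is $\en{c_j}$. If $t=w_i$, it is $\intd{c_j}$, since the
other work tasks required by $c_j$ are performed. By Lemma~\ref{lem:repair}(b),
the degree of responsibility is at least $1/(3L+2)$, and
$3L+2=6(\log f+\log\log n)+8$.
\end{proof}

The obstruction in part (a) affects almost every agent in a large team. In a
postcondition minimal plan, consider the agents who cannot bring their degree of
responsibility below $1/k$ by defaulting together with at most $10k$ accomplices.
Taking only their fallible tasks as terminals in Theorem~\ref{thm:graph}(b) shows
that there are fewer than $2^{2^{10k+1}}$ such agents, however large the plan is.

Plans produced in practice may be only approximately postcondition minimal
\cite{AHL}. We next show how much redundancy it takes to escape
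Theorem~\ref{thm:main}. Let
\[
B=\min\{\log f+\log\log n,\ f+\log\log\log n\}.
\]

\begin{theorem}\label{thm:tradeoff}
Consider plans with $n$ fallible tasks, any number of trusted tasks, and
redundancy at most $r$.
\begin{enumerate}
\item[(a)] If such a plan guarantees $1/k$ against $f$ faults and $k<f/4$, then
$k+\log(r+1)\ge B/13-2$.
\item[(b)] If $k\ge2$ and $k+\log(r+1)\ge3B+2$, then some such plan guarantees
$1/k$ against $f$ faults.
\end{enumerate}
\end{theorem}

\begin{proof}
For part (a), let $q$ and $s$ be as in the previous proof. Since $f\ge4k+1$,
Theorem~\ref{thm:graph}(c) gives $\log\log n<q4^k+2k$, so
$\log\log\log n<2s+1$. If the first alternative in \eqref{eq:two} holds, then
$f+\log\log\log n\le12s+1$. If the second holds, then \eqref{eq:one} gives
$\log f+\log\log n\le12s+1$. So $B\le13s$. Since $q\le2r+1$, we have
$s\le k+\log(r+1)+2$.

For part (b), we build a plan from any list of $(r+1)2^d$ linear orders of the
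$n$ fallible tasks. These tasks have no preconditions. For each order we add a
chain of $n$ trusted tasks. The $i$th task of the chain requires the $i$th
fallible task in the order and, if $i>1$, the previous task of the chain. We
divide the chains into $r+1$ batches of size $2^d$. The last tasks of the chains
in a batch are the leaves of a complete binary tree of trusted tasks, in which
each inner node requires its two children. The roots of the $r+1$ trees share a
postcondition, which is the only precondition of $\Finish$. The plan has
redundancy $r$. Each tree depends on every fallible task, so these tasks are
critical.

Let $t\in F$, and suppose that in one of the orders exactly $b$ members of $F$
come after $t$. Let $Z$ consist of the $\mathit{pf}$ variables of the following
tasks: those $b$ tasks; the task just before the position of $t$ in the
corresponding chain, if there is one; and the $d$ siblings along the path from
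that chain to the root of its tree. Under $[Z\gets\vec1]$, the value $\intd t=0$
still reaches the root of every tree. If we also set $\intd t$ to $1$, the root
of the chosen tree is performed. By Lemma~\ref{lem:repair}(b), the degree of
responsibility of $\intd t=0$ is at least
\begin{equation}\label{eq:orders}
1/(d+b+2).
\end{equation}

Following Dushnik \cite{Dushnik}, call a list of orders \emph{suitable} if each
member of each set of at most $f$ tasks comes last in that set in some order.
(See \cite{Spencer,Kierstead} for bounds on the length of such lists.) We take
$d=k-2$, so that $(r+1)2^d\ge2^{3B}$. Since orders may be repeated, it suffices
by \eqref{eq:orders} to find a suitable list of length at most $2^{3B}$.

One suitable list has, for each set $I_j$ in Lemma~\ref{lem:code}, an order that
puts $I_j$ last. Its length is at most $2^{2(\log f+\log\log n)}$.

A second list is due to Hajnal and Spencer \cite{Spencer}. Label the tasks with
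distinct strings of $c=\lceil\log n\rceil$ bits. A mask $z\in\{0,1\}^c$ orders
the labels $x$ lexicographically by $x\oplus z$. To make $x$ last in a set of at
most $f$ labels, it suffices to prescribe $z$ at the first position where $x$
differs from each of the others. There are at most $(2c)^f$ nonempty
prescriptions of this kind, and a random mask meets each with probability at
least $2^{-f}$. By the union bound, some list of
\begin{equation}\label{eq:spencer}
\lceil f2^f\log(2c)\rceil
\end{equation}
masks meets them all. Since $2c\le(\log n)^2$, the logarithm of
\eqref{eq:spencer} is at most $2f+2+\log\log\log n\le3(f+\log\log\log n)$. The
shorter of the two lists has length at most $2^{3B}$.
\end{proof}

When $f$ is fixed and the team grows, we can be more precise.

\begin{theorem}\label{thm:fixed}
Fix $f$.
\begin{enumerate}
\item[(a)] Fix $k$ with $2\le k<f/2$. If trusted tasks are allowed, the least
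redundancy of a plan with $n$ fallible tasks that guarantees $1/k$ against $f$
faults is $\Theta(\log\log n)$.
\item[(b)] If trusted tasks are allowed, then for every $n$ some postcondition
minimal plan with $n$ fallible tasks guarantees $1/(\lceil f/2\rceil+2)$ against
$f$ faults.
\item[(c)] If $n$ is sufficiently large, then every postcondition minimal plan
with $n$ fallible tasks and no trusted tasks has a context with $f$ faults in
which some defaulting agent has degree of responsibility exactly $1/f$.
\end{enumerate}
\end{theorem}

\begin{proof}
For part (a), we have $f\ge2k+1$. By Lemma~\ref{lem:translate} and
Theorem~\ref{thm:graph}(d), the redundancy $r$ satisfies
$\log\log n<k((2r+1)k^k+1)$. The matching plan is given by \eqref{eq:orders} with
$d=b=0$ and the list of length \eqref{eq:spencer}.

For part (b), use \eqref{eq:orders} with $r=0$, $d=1$, and two opposite orders.
In one of the two, $b\le\lfloor(f-1)/2\rfloor$.

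For part (c), we argue in the style of the Erd\H{o}s--Rado proof of Ramsey's
theorem \cite{ER}. Number the tasks $t_1,\dots,t_n$ so that $t_i\prec t_j$
implies $i>j$, and write $x_i=\intd{t_i}$. For $j\ge0$, let $V_j$ consist of the
variables of $\Finish,t_1,\dots,t_j$. Then $|V_j|\le3j+2$, and no edge of
$G_\Plan$ enters $V_j$ from outside. For $i>j$, let $E_j(i)$ be the set of
vertices in $V_j$ that have a path to $x_i$ with no other vertex in $V_j$.

Define a directed graph on $\{0,\dots,n\}$ as follows. For each $j$ and each
value taken by $E_j$, draw an arc from $j$ to the least index at which $E_j$
takes that value. Arcs lead to larger numbers, and $j$ has at most $2^{3j+2}$
outgoing arcs. Each $i\ge1$ is reached by a path $0=j_0<j_1<\dots<j_d=i$, where
$j_{l+1}$ is the least index with $E_{j_l}(j_{l+1})=E_{j_l}(i)$.

We claim that if $n$ is large enough in terms of $f$, then $d\ge f$ for some $i$.
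Otherwise there are arbitrarily large graphs with increasing arcs and these
bounds on the out-degrees in which every vertex is within distance $f-1$ of $0$.
These properties pass to initial segments, so K\H{o}nig's lemma gives such a
graph on all the natural numbers. But a graph with finite out-degrees has only
finitely many vertices within distance $f-1$ of $0$. This proves the claim.

For such an $i$, let $F=\{x_{j_1},\dots,x_{j_{f-1}},x_i\}$. Let $R$ be a
$k$-isolator for $(x_i,F)$, and consider its path from the root $\perf\Finish$ to
$x_i$. For $0\le l\le f-2$, the last vertex of this path in $V_{j_l}$ lies in $R$
and in $E_{j_l}(i)=E_{j_l}(j_{l+1})$. So it has a path to $x_{j_{l+1}}$ whose
other vertices lie in $V_{j_{l+1}}\setminus V_{j_l}$. Since
$x_{j_{l+1}}\notin R$, the boundary of $R$ meets $V_{j_{l+1}}\setminus V_{j_l}$.
The boundary also contains $x_i\notin V_{j_{f-1}}$. Hence $k\ge f$. By
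Lemma~\ref{lem:translate}, the degree of responsibility of $x_i=0$ in $\vec u_F$
is at most $1/f$, and so it is exactly $1/f$.
\end{proof}

Finally, we turn to blame. Suppose that an observer knows only that $f$ of the
$n$ agents defaulted. Each agent then defaulted with probability $f/n$, and the
following result shows that the best conditional expected responsibility is
$\Theta(1/\log f)$, whatever the size of the team.

\begin{theorem}\label{thm:blame}
Let the context be $\vec u_F$, where $F$ is a uniformly random set of $f$ of the
$n$ fallible tasks.
\begin{enumerate}
\item[(a)] In every postcondition minimal plan, one of the $n$ agents has degree
of blame at most $\frac fn\cdot\frac6{\log f}$.
\item[(b)] In the heap of size $n$, every agent has degree of blame at least
$\frac fn\cdot\frac1{2\log f+8}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For part (a), fix $F$, and let $k=\lfloor(\log f)/4\rfloor$. Let $F'$ consist of
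the faults that lie in a cause of size at most $k$. If $k=0$, then $F'$ is empty.
Otherwise, for $x\in F'$, a $k$-isolator for $(x,F)$ is also one for $(x,F')$, so
Lemma~\ref{lem:translate} and Theorem~\ref{thm:graph}(a) give
$|F'|<4^k\le\sqrt f$. Every other fault has degree of responsibility at most
$1/(k+1)\le4/\log f$. The degrees therefore sum to at most
$\sqrt f+4f/\log f\le6f/\log f$. Now take expectations and average over the $n$
agents.

For part (b), condition on $g_j\in F$, and define $Z$ as in the proof of
Theorem~\ref{thm:main}(b). Each other task is faulty with probability at most
$f/n$. Apart from $\en{g_j}$, the candidates for $Z$ are at most two variables
for each proper ancestor of $g_j$: its intention, and the performance of its
other child. If the ancestor has depth $\delta\ge0$, each of these variables
depends on at most $n/2^\delta$ intentions. So it is $0$ with probability at most
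$\min\{1,f/2^\delta\}$. The expected value of $|Z|+1$ is therefore at most
\[
2+2\sum_{\delta\ge0}\min\{1,f/2^\delta\}\le2\log f+8.
\]
The result follows from Lemma~\ref{lem:repair}(b) and Jensen's inequality.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

When causes may mention intermediate tasks, the organisation of a plan has a
large effect on how responsibility is shared. If at most $f$ of $n$ agents each
default on one critical task, a well-designed postcondition minimal plan keeps
each of their degrees of responsibility at
$1/O(\min\{f,\log f+\log\log n\})$ or above. No such plan does better by more
than a constant factor. With trusted tasks, redundancy can improve the guarantee,
but for $k<f/4$ it enters the trade-off only through its logarithm.

We have not determined the leading constant in Theorem~\ref{thm:main}, nor the
trade-off with redundancy for $f/4\le k<f/2$ when $f$ grows with $n$. The checks
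in our optimal plan can have many preconditions, and the plan depends on $f$. It
would be interesting to know what can be guaranteed, without trusted tasks, if
every task has a bounded number of preconditions or if one plan has to serve for
all values of $f$.

\begin{thebibliography}{99}

\bibitem{AHL} N.~Alechina, J.~Y. Halpern, and B.~Logan. Causality, responsibility
and blame in team plans. In \emph{Proc.\ AAMAS}, 2017. arXiv:2005.10297.

\bibitem{ALLS} A.~Anand, E.~Lee, J.~Li, and T.~Saranurak. All-subsets important
separators with applications to sample sets, balanced separators and vertex
sparsifiers in directed graphs. arXiv:2504.20027, 2025.

\bibitem{BCR} S.~Baswana, K.~Choudhary, and L.~Roditty. Fault-tolerant subgraph
for single-source reachability: General and optimal. \emph{SIAM J. Comput.},
47(1):80--95, 2018.

\bibitem{CLL} J.~Chen, Y.~Liu, and S.~Lu. An improved parameterized algorithm for
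the minimum node multiway cut problem. \emph{Algorithmica}, 55(1):1--13, 2009.

\bibitem{CH} H.~Chockler and J.~Y. Halpern. Responsibility and blame: A
structural-model approach. \emph{J. Artif. Intell. Res.}, 22:93--115, 2004.

\bibitem{Dushnik} B.~Dushnik. Concerning a certain set of arrangements.
\emph{Proc. Amer. Math. Soc.}, 1:788--796, 1950.

\bibitem{EGH} D.~Eppstein, M.~T. Goodrich, and D.~S. Hirschberg. Improved
combinatorial group testing algorithms for real-world problem sizes. \emph{SIAM
J. Comput.}, 36(5):1360--1375, 2007.

\bibitem{ER} P.~Erd\H{o}s and R.~Rado. Combinatorial theorems on classifications
of subsets of a given set. \emph{Proc. London Math. Soc.} (3), 2:417--439, 1952.

\bibitem{ES} P.~Erd\H{o}s and G.~Szekeres. A combinatorial problem in geometry.
\emph{Compositio Math.}, 2:463--470, 1935.

\bibitem{GMT} A.~Gir\~ao, L.~Michel, and Y.~Tamitegama. Small families of
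partially shattering permutations. Preprint, 2024.

\bibitem{Hal} J.~Y. Halpern. A modification of the Halpern--Pearl definition of
causality. In \emph{Proc.\ IJCAI}, 2015.

\bibitem{HSW} G.~Hoppenworth, T.~Saranurak, and B.~Wang. Near-optimal
fault-tolerant strong connectivity preservers. arXiv:2510.02562, 2025.

\bibitem{KS} W.~H. Kautz and R.~C. Singleton. Nonrandom binary superimposed
codes. \emph{IEEE Trans. Inform. Theory}, 10(4):363--377, 1964.

\bibitem{Kierstead} H.~A. Kierstead. On the order dimension of 1-sets versus
$k$-sets. \emph{J. Combin. Theory Ser. A}, 73:219--228, 1996.

\bibitem{Marx} D.~Marx. Parameterized graph separation problems. \emph{Theoret.
Comput. Sci.}, 351(3):394--406, 2006.

\bibitem{Nair} M.~Nair. On Chebyshev-type inequalities for primes. \emph{Amer.
Math. Monthly}, 89(2):126--129, 1982.

\bibitem{NT} P.~Naumov and J.~Tao. Diffusion of responsibility in collective
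decision making. arXiv:2506.07935, 2025.

\bibitem{PW} M.~Pilipczuk and M.~Wahlstr\"om. Directed multicut is W[1]-hard,
even for four terminal pairs. arXiv:1507.02178, 2015.

\bibitem{Spencer} J.~Spencer. Minimal scrambling sets of simple orders.
\emph{Acta Math. Acad. Sci. Hungar.}, 22:349--353, 1971.

\end{thebibliography}

\end{document}
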